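\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cf}{C_{\mathrm{fw}}}
\newcommand{\Co}{C_{\mathrm{out}}}
\newcommand{\Ct}{C_{\mathrm{tr}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{avg}

\begin{document}
\title{Secret Key Generation Through an Untrusted Relay\\ With a Slow Broadcast Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two users with correlated sources each send one rate-limited message to a relay. The relay answers with one rate-limited broadcast, and the users must agree on a key that is secret from the relay. Kittichokechai, Schaefer, and Caire gave a scheme in which the relay forwards network-coded bin indices. We study how far it can be improved. For jointly Gaussian sources, we determine the key capacity within a factor of six for every correlation $\rho$ and all link rates. When the uplink rates are fixed and both $\rho$ and the broadcast rate $R_c$ tend to zero, the capacity is $(1+o(1))\min\{R_c,\rho^2F/2\}$, where $F$ is an explicit function of the uplink rates. As $\rho\to0$, the largest possible gain over forwarding is a factor $(1+o(1))/(2\rho^2)$. For finite sources, when each uplink rate is at least the entropy of its source less the key rate, an untrusted relay needs no more broadcast rate than a trusted one at all key rates up to two thirds of the mutual information. This extends to the full mutual information if the joint distribution factorizes on its support.
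\end{abstract}

\section{Introduction}
A server that helps two devices to establish a secret key can do more than pass on their messages. It can compare the messages and return a short summary, which matters when its broadcast link is slow. If the server is not trusted, however, it has to make the comparison without learning the key.

This problem was formulated by Kittichokechai, Schaefer, and Caire \cite{ksc}. In their scheme the relay combines two Wyner--Ziv bin indices, and each user recovers the whole message of the other. For Gaussian sources with a small correlation $\rho$, one broadcast bit then yields at most about $2\rho^2$ key bits. They also found the optimal tradeoff for a trusted relay that knows both sources, where one broadcast bit can yield a full key bit. Their outer bound does not say how much of this gap is due to the lack of trust (see Remark~\ref{rem:outer}).

In this work, we give schemes in which each user cuts its sequence into short blocks and uploads them in sorted order. The relay pairs the blocks of the two users but does not learn where they came from, and the key is extracted from their positions. For Gaussian sources we obtain the whole communication-key rate region within a constant factor. Forwarding can lose an unbounded factor only when the correlation is weak and the broadcast link is slow. In that regime, for fixed uplink rates, we prove a new converse that matches our scheme to first order.

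It is also natural to ask whether an untrusted relay can match a trusted one exactly. For finite sources and sufficiently fast uplinks, we show that it can at all key rates up to $\frac23I(X;Y)$, and up to $I(X;Y)$ for a class that includes erasure sources. All results hold in the original model, with a single round and a vanishing probability that the keys differ.

Key agreement by public discussion goes back to \cite{maurer,ac}. Rate-limited versions were studied in \cite{cn,wo,lcv2}, and a trusted omniscient helper in \cite{lcv1}. Our schemes use several known ideas. Pairing two shuffled lists is the database alignment problem \cite{cmk,sge}. The rate saved by discarding order is studied in \cite{vg}, and keys were obtained from anonymous messages in \cite{as,ikos}. Our Gaussian outer bound for general $\rho$ is derived from inequalities of Courtade \cite{courtade} and of Sula and Gastpar \cite{sg}. At equal uplink rates, $1-F$ is the distortion-rate function for inner products found by Ordentlich and Polyanskiy \cite{op}, and we follow them in diagonalizing the covariance of a conditional mean. The mutual information between two separate descriptions, which our first scheme turns into a key, is the quantity studied in \cite{han,ppm}.

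Section II states the model and the results for finite sources. Section III treats Gaussian sources and compares the results with forwarding. Proofs are in the appendices. Logarithms are natural, rates are in nats, and typicality is as in \cite{ek}.

\section{Secret Key Generation From Sorted Blocks}
\subsection{Problem Formulation}
Let $(X^n,Y^n)$ be i.i.d.\ according to $P_{X,Y}$, and write $I_0=I(X;Y)$. User~1 sends a function $W_1$ of $X^n$ to the relay, and User~2 simultaneously sends a function $W_2$ of $Y^n$. The relay broadcasts a function $W_c$ of $(W_1,W_2)$. User~1 computes $K_1\in\mathcal K$ from $(X^n,W_c)$, and User~2 computes $K_2\in\mathcal K$ from $(Y^n,W_c)$.

\begin{definition}\label{def}
A tuple $(R_1,R_2,R_c,R_k)$ is \emph{achievable} if there are codes with $\log|\mathcal K|=O(n)$ such that
\begin{gather*}
\Pr(K_1\ne K_2)\to0,\qquad \log|\mathcal W_i|\le nR_i+o(n),\quad i=1,2,c,\\
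H(K_1)\ge nR_k-o(n),\qquad I(K_1,K_2;W_1,W_2)=o(n).
\end{gather*}
The region $\mathcal R$ is the closure of the set of achievable tuples. The \emph{key capacity} $C=C(R_1,R_2,R_c)$ is the largest $R_k$ with $(R_1,R_2,R_c,R_k)\in\mathcal R$.\hfill$\lozenge$
\end{definition}

This is the model of \cite{ksc}. The condition on $|\mathcal K|$ is no restriction for finite sources, and it allows the use of Fano's inequality for Gaussian ones. The region is convex by time sharing, and $C\le I_0$ by \cite{maurer,ac}.

The inner bound of \cite[Theorem 1]{ksc} is the convex hull of the tuples satisfying
\begin{equation}\label{eq:ksc}
\begin{gathered}
\min\{R_1,R_c\}\ge I(X;U_1|Y),\qquad \min\{R_2,R_c\}\ge I(Y;U_2|X),\\
R_k\le I(Y;U_1)+I(X;U_2)-I(U_1;U_2)
\end{gathered}
\end{equation}
for some $U_1-X-Y-U_2$. Suppose instead that the relay is trusted and knows $(X^n,Y^n)$, so that the key need only be secret from $W_c$. For finite sources, the capacity is then \cite[Theorem 4]{ksc}
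\begin{equation}\label{eq:tr}
\Ct(R_c)=\max_{P_{V|X,Y}:\ I(X;V|Y)\le R_c,\ I(Y;V|X)\le R_c}\min\{I(X;V),I(Y;V)\}.
\end{equation}
Every code for the untrusted relay is also a code for this setting, so $C\le\Ct(R_c)$.

\begin{remark}\label{rem:outer}
The outer bound of \cite[Theorem 2]{ksc} keeps the link constraints in \eqref{eq:ksc}, bounds $R_k$ by $I(X,Y;U_1,U_2)-I(X;U_1|Y)-I(Y;U_2|X)$, and allows any $P_{U_1,U_2|X,Y}$. Let $U_1$ be a one-time pad and let $U_2$ be the encryption of $(X,Y)$ under it. This shows that the bound contains $(0,0,0,H(X,Y))$, so it places no restriction on the links.
\end{remark}

\subsection{Results}
\begin{theorem}[Inner Bound]\label{th:inner}
For every finite source,
\[
\big(H(X|Y),\,H(Y|X),\,I_0,\,I_0\big)\in\mathcal R.
\]
Consequently, for any source, if $A$ and $B$ are finite-valued functions of $X^\nu$ and $Y^\nu$, respectively, and $\alpha\in[0,1]$ satisfies $\alpha H(A|B)\le\nu R_1$ and $\alpha H(B|A)\le\nu R_2$, then
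\begin{equation}\label{eq:inner}
C(R_1,R_2,R_c)\ge\min\{R_c,\ \alpha I(A;B)/\nu\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The relay broadcasts the pairing of the two sorted lists. From it User~2 learns most of the sorting permutation of User~1, and a short syndrome corrects the rest. The details are in Appendix~\ref{app:inner}. For \eqref{eq:inner}, apply the first statement to the source $(A,B)$ and time-share with silence.
\end{IEEEproof}

We say that $P_{X,Y}$ \emph{factorizes on its support} if $P_{X,Y}(x,y)=a(x)b(y)$ for some positive functions $a,b$ whenever $P_{X,Y}(x,y)>0$. Examples are erasure sources and uniform distributions on the edges of a bipartite graph.

\begin{theorem}[Optimal Broadcast Rate]\label{th:exact}
Let the source be finite. Put $\theta=1$ if $P_{X,Y}$ factorizes on its support, and $\theta=2/3$ otherwise. Suppose that
\[
R_k\le\theta I_0,\qquad R_1\ge H(X)-R_k,\qquad R_2\ge H(Y)-R_k.
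\]
Then $(R_1,R_2,R_c,R_k)\in\mathcal R$ if and only if $R_k\le\Ct(R_c)$. In particular, for $R_1\ge H(X)$ and $R_2\ge H(Y)$,
\[
\min\{\Ct(R_c),\theta I_0\}\le C\le\min\{\Ct(R_c),I_0\}.
\]
\end{theorem}
\begin{IEEEproof}
The converse was noted after \eqref{eq:tr}. For achievability, the relay quantizes each pair of blocks and broadcasts the unordered set of codewords. Each user then finds the position of each codeword. See Appendix~\ref{app:exact}.
\end{IEEEproof}

\begin{remark}
The main difficulty in Theorem~\ref{th:exact} is exact agreement. Neither user knows the key when it transmits, so neither can send a syndrome of the key. Above the rate $I_0/2$, the relay may form false pairs that it cannot detect. The users remove these by learning the positions of each other's \emph{unpaired} blocks. This succeeds unless two false pairs share a position, an event of vanishing probability below the rate $2I_0/3$. We do not know whether $\theta=1$ is possible for every source.
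\end{remark}

\subsection{Example and Discussion}
Let $X$ and $Y$ be uniform bits that differ with probability $(1-\rho)/2$, where $0<\rho<1$. The strong data processing inequality \cite{ag} gives $I(Y;U_1)\le\rho^2I(X;U_1)$ and $I(X;U_2)\le\rho^2I(Y;U_2)$. Hence every tuple in \eqref{eq:ksc} satisfies $R_k\le2\rho^2R_c/(1-\rho^2)$. With uplinks of one bit per symbol, Theorem~\ref{th:inner} gives $R_k=\min\{R_c,I_0\}$. For small $\rho$, the broadcast rate needed for the full key rate $I_0$ therefore falls by a factor of at least about $1/(2\rho^2)$.

\section{Gaussian Sources With All Links Limited}
Let $X$ and $Y$ be jointly Gaussian with zero means, unit variances, and correlation $\rho\in(0,1)$. Define
\[
f(R)=\frac12\log\frac{1-\rho^2e^{-2R}}{1-\rho^2},\qquad
g(R)=\frac12\log\frac{2-(1+\rho)e^{-2R}}{1-\rho}.
\]
The function $f$ is concave and increases from $0$ to $I_0$. Forwarding achieves the key rate \cite[Section II-C]{ksc}
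\[
\Cf=f\big(\min\{R_1,R_c\}+\min\{R_2,R_c\}\big).
\]
No other choice of auxiliary variables in \eqref{eq:ksc} does better (Appendix~\ref{app:gauss}).

\subsection{Results}
\begin{theorem}[Approximate Region]\label{th:gauss}
For all $\rho\in(0,1)$ and $R_1,R_2,R_c\ge0$, we have $\Co/6\le C\le\Co$, where
\[
\Co=\min\{f(R_1+R_2),\ f(R_1+R_c),\ f(R_2+R_c),\ g(R_c)\}.
\]
If $R_c\ge\min\{R_1,R_2\}$, then $C=\Co=\Cf$. In all cases,
\begin{equation}\label{eq:ratio}
\Co\le\frac{\lambda^2}{2\lambda-1}\,\Cf,\qquad\text{where }\lambda=\frac{(1+\rho)^2}{\rho^2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The upper bound is derived from \cite{courtade,sg}. For the lower bound we use the better of forwarding and Theorem~\ref{th:inner} with one-bit quantizers. See Appendix~\ref{app:gauss}.
\end{IEEEproof}

Thus forwarding can lose a large factor only if $\rho$ is small. Since $C\le I_0$ and $f(R)\ge(1-e^{-2R})I_0$, the rate $R_c$ must then be small as well. The next result determines the capacity in this regime. Let $F$ be the least concave majorant on $[0,\infty)^2$ of
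\[
\varphi(r_1,r_2)=(1-e^{-2r_1})(1-e^{-2r_2}).
\]

\begin{theorem}[Weak Correlation and Slow Broadcast]\label{th:weak}
There is an absolute constant $c$ such that, for all $R_1,R_2>0$, $\rho\le1/2$, and $R_c\le1$,
\begin{equation}\label{eq:weak}
C\le\frac{\rho^2}{2}\Big(F(R_1,R_2)+c\,(\rho^2+R_c)^{1/4}\Big).
\end{equation}
If $R_1,R_2>0$ are fixed and $\rho$ and $R_c$ both tend to zero, in any manner, then
\begin{equation}\label{eq:first}
C=(1+o(1))\min\Big\{R_c,\ \frac{\rho^2}{2}F(R_1,R_2)\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Achievability follows from Theorem~\ref{th:inner} with good vector quantizers. For the converse, we identify two parts of $I(X^n;Y^n)$ that cannot become key. The first is missed by the description of User~1. The second is captured by that description but missed by the description of User~2. We bound both from below, uniformly in $n$. See Appendix~\ref{app:weak}.
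\end{IEEEproof}

\begin{remark}
Since $\log(1-e^{-2r})$ is concave, $F(R,R)$ is the least concave majorant of $(1-e^{-2R})^2$. Let $R^*\approx0.628$ (that is, $0.906$ bit) be the positive root of $e^{2R}=1+4R$, as in \cite{op}. Then $F(R,R)=(1-e^{-2R})^2$ for $R\ge R^*$. Below $R^*$ it is linear with slope about $0.815$, and our scheme describes only a fraction $R/R^*$ of the samples. As $F(R,R)<1-e^{-2R}$ for $R>0$, the bound $\Co$ is not tight in general.
\end{remark}

\subsection{Comparison With Forwarding}
\begin{corollary}
As $\rho\to0$,
\[
\sup_{R_1,R_2,R_c>0}\frac{C}{\Cf}=\frac{1+o(1)}{2\rho^2}.
\]
\end{corollary}
\begin{IEEEproof}
The upper bound follows from \eqref{eq:ratio}. For the lower bound, take $R_1=R_2=1$ and $R_c=\rho^3$. Then $C=(1+o(1))R_c$ by \eqref{eq:first}, whereas $\Cf\le2\rho^2R_c/(1-\rho^2)$.
\end{IEEEproof}

For a concrete comparison, let $R_c=I_0$ and let both uplinks carry two bits per sample. As $\rho\to0$, the ratio $C/I_0$ tends to $(15/16)^2\approx0.88$, while $\Cf/I_0$ tends to zero. The exact capacity for fixed $\rho$ and $R_c<\min\{R_1,R_2\}$ remains open.

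\appendices
\section{Proof of Theorem \ref{th:inner}}\label{app:inner}
We use privacy amplification in the following form.

\begin{lemma}\label{lem:pa}
Suppose that, after the broadcast, both users recover a discrete variable $S$ with probability tending to one. Suppose also that $\Pr(S\in\mathcal L(W_1,W_2))\to0$ for every choice of lists $\mathcal L(\cdot,\cdot)$ of size at most $e^{nr}$. Then every key rate $r'<r$ is achievable with the same messages.
\end{lemma}
\begin{IEEEproof}
The values of conditional probability greater than $e^{-nr}$ form such a list. Hence $\Pr\big(P(S|W_1,W_2)>e^{-nr}\big)\to0$. Under this condition, the leftover hash lemma \cite{rw} gives a function of $S$ with $\lfloor e^{nr'}\rfloor$ values that is within $o(1)$, in total variation, of being uniform and independent of $(W_1,W_2)$. Each user applies it to its estimate of $S$. Continuity of entropy and Fano's inequality give the conditions of Definition~\ref{def}.
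\end{IEEEproof}

Assume $I_0>0$, and fix $r,\eta>0$ with $r+2\eta<I_0$. Put $\ell=\lceil(\log n)/r\rceil$ and $m=\lfloor n/\ell\rfloor$. Then
\[
m\le e^{\ell r},\qquad m\log m=n(r+o(1)),\qquad \log m!=n(r+o(1)).
\]
Cut the sources into blocks $(\bx_j,\by_j)$ of length $\ell$, and call $j\in[1:m]$ the \emph{position}. Fix a prime $q\in(m,2m]$. For blocks $\bx,\by$, let $\imath(\bx;\by)=\log\frac{P(\bx,\by)}{P(\bx)P(\by)}$. If one block is fixed and the other is drawn from its marginal distribution, Markov's inequality gives
\begin{equation}\label{eq:tail}
\Pr\big(\imath(\bx;\by)\ge\ell t\big)\le e^{-\ell t}.
\end{equation}
We choose the typicality parameter $\epsilon$ so small that the usual slack terms $\delta(\epsilon)$ are at most $\eta/2$.

\textit{Encoding:} User~1 sends the set $\mathcal A$ of typical blocks that occur exactly once among $\bx_1,\dots,\bx_m$. A set of size at most $N$, where $N\ge m$, has at most $(eN/m)^m$ subsets of size at most $m$. The rate is therefore at most $H(X)+\eta-r+o(1)$. User~2 sends the corresponding set $\mathcal B$ at rate at most $H(Y)+\eta-r+o(1)$.

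\textit{Pairing:} The relay declares $(\bx,\by)\in\mathcal A\times\mathcal B$ to be \emph{matched} if
\begin{itemize}
\item $\imath(\bx;\by)\ge\ell(I_0-\eta)$, and
\item $\imath(\bx;\by')<\ell(r+\eta)$ and $\imath(\bx';\by)<\ell(r+\eta)$ for all $\by'\in\mathcal B\setminus\{\by\}$ and $\bx'\in\mathcal A\setminus\{\bx\}$.
\end{itemize}
No block lies in two matched pairs. Call $j$ \emph{good} if $(\bx_j,\by_j)$ is matched, and \emph{bad} otherwise.

For a fixed $j$, the Chernoff bound shows that both blocks are typical and satisfy the first condition, except with probability exponentially small in $\ell$. A typical $\bx_j$ is repeated with probability at most $me^{-\ell(H(X)-\eta)}\le e^{-\ell\eta}$, and likewise for $\by_j$. By \eqref{eq:tail}, the second condition fails with probability at most $2e^{-\ell\eta}$. So $\Pr(j\text{ is bad})\le e^{-2\beta\ell}$ for some $\beta>0$ and all large $n$. By Markov's inequality, with probability tending to one the number of bad positions is at most
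\[
b=\lfloor me^{-\beta\ell}\rfloor=o(m).
\]

\textit{Relay mapping and decoding:} Rank the members of $\mathcal A$ and of $\mathcal B$ lexicographically. Let $S=(s_1,\dots,s_m)$, where $s_j$ is the rank of $\bx_j$, or $0$ if $\bx_j\notin\mathcal A$. User~1 appends to its message the checks
\[
\sum_{j=1}^m j^ts_j \bmod q,\qquad 0\le t<2b,
\]
which cost $o(n)$. The relay broadcasts these checks. For each rank in $\mathcal B$, it also broadcasts the rank of the matched member of $\mathcal A$, or $0$ if there is none. The broadcast rate is $r+o(1)$.

User~2 now has an estimate of $s_j$ that is correct at every good position. Any $2b$ columns of the check matrix form an invertible Vandermonde matrix, so User~2 can correct $b$ errors and recover $S$.

\textit{Analysis of key leakage:} Let $\mathcal M$ be the multiset of the pairs $(\bx_j,\by_j)$. We may generate the source by first drawing $\mathcal M$ and then assigning positions to its members by a uniform permutation. The sets $\mathcal A$ and $\mathcal B$, and the matched pairs, are functions of $\mathcal M$. Given $\mathcal M$, the variable $S$ determines the position of every matched member of $\mathcal M$. Hence, if at most $b$ positions are bad,
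\begin{equation}\label{eq:minent}
\max_s\Pr(S=s\mid\mathcal M)\le b!/m!=e^{-n(r-o(1))}.
\end{equation}
Given $\mathcal M$, the pair $(W_1,W_2)$ takes only $e^{o(n)}$ values. A union bound over these values shows that Lemma~\ref{lem:pa} applies at every rate below $r$. Letting $\eta\to0$ and $r\to I_0$ completes the proof.

\section{Proof of Theorem \ref{th:exact}}\label{app:exact}
Let $0<R_k\le\Ct(R_c)$ and take an optimal $V$ in \eqref{eq:tr}. Erasing $V$ independently with a fixed probability scales all the mutual informations in \eqref{eq:tr} by the same factor. We may therefore assume that
\[
\min\{I(X;V),I(Y;V)\}=R_k,\qquad I(X,Y;V)\le R_c+R_k.
\]
Fix $r,\eta>0$ with $r+2\eta<R_k$. When $\theta=2/3$, this implies $3r+3\eta<2I_0$. We use the blocks, the sets $\mathcal A$ and $\mathcal B$, and the pairing of Appendix~\ref{app:inner}, but different checks. The integers $d$ and $s$ below are constants to be chosen later. We round $m$ down to a multiple of $s$, which changes none of the estimates.

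\textit{Codebook generation:}
\begin{itemize}
\item Draw $N=\lceil e^{\ell(I(X,Y;V)+\eta)}\rceil$ codewords $\bv(i)$ independently from $P_V^\ell$. Let $\phi(\bx,\by)$ be the first index whose codeword is jointly typical with $(\bx,\by)$, if there is one.
\item Draw a uniform partition of $[1:m]$ into \emph{groups} of size $s$.
\end{itemize}
The codebook and the partition are public.

\textit{Encoding:} User~1 gives the ranks $1,\dots,|\mathcal A|$ to the blocks in $\mathcal A$ lexicographically, and the remaining ranks to its other blocks in order of position. Let $\tau(u)$ be the position of the block of rank $u$. User~1 sends $\mathcal A$ and, for each group $\{u_1<\dots<u_s\}$, the checks
\[
\sum_{k=1}^sk^t\tau(u_k)\bmod q,\qquad 0\le t<2d.
\]
User~2 does the same with $\mathcal B$. The checks of each user have rate $2dr/s+o(1)$.

\textit{Relay mapping:} The relay \emph{accepts} a matched pair $(\bx,\by)$ if $i=\phi(\bx,\by)$ exists, $\bx$ is the only member of $\mathcal A$ jointly typical with $\bv(i)$, and $\by$ is the only such member of $\mathcal B$. Distinct accepted pairs have distinct indices. The relay broadcasts the set $\mathcal I$ of these indices, at rate at most $I(X,Y;V)+\eta-r+o(1)$.

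A rank of a user is \emph{blank} if its block is in no accepted pair. For each user and each group that contains a blank rank of that user, the relay also broadcasts
\begin{itemize}
\item that user's checks for the group, and
\item for $k=1,\dots,s$, either the symbol ``blank'' or the index in $\mathcal I$ that belongs to rank $u_k$.
\end{itemize}

\textit{Number of bad positions:} From now on, call $j$ good if $(\bx_j,\by_j)$ is accepted, and bad otherwise. The pair $(\bx_j,\by_j)$ is $(\epsilon/2)$-typical except with exponentially small probability. In that case $\phi(\bx_j,\by_j)$ fails to exist with probability at most $\exp(-e^{\ell\eta/2})$. The chosen codeword is independent of the blocks at other positions. It is therefore jointly typical with one of them with probability at most $2me^{-\ell(R_k-\eta)}\le2e^{-\ell\eta}$. As before, for some $\beta>0$ that does not depend on $d$ or $s$, at most $b=\lfloor me^{-\beta\ell}\rfloor$ positions are bad with probability tending to one.

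Call a rank bad if its position is bad. Blank ranks are bad, so we may limit the second part of the broadcast to $b$ groups per user. It then costs $O(b\ell)=o(n)$.

The bad ranks are independent of the partition. Given that each user has at most $b$ of them, the probability that some group contains more than $d$ bad ranks of one user is at most
\[
2m\,2^s(b/m)^{d+1}\le2^{s+1}e^{\ell(r-\beta(d+1))}.
\]
Choose $d>r/\beta$, so that this tends to zero. Then choose $s>2d$ with $2dr/s\le\eta$.

\textit{False pairs do not meet:} An accepted pair is \emph{true} if its two blocks have the same position, and \emph{false} otherwise. We claim that, with probability tending to one, there is no $j$ for which both $\bx_j$ and $\by_j$ lie in false pairs.

Suppose first that $P_{X,Y}$ factorizes on its support. Then $\imath(\bx_j;\by_j)$ is the sum of an additive function of $\bx_j$ and an additive function of $\by_j$. For small $\epsilon$, it is at least $\ell(I_0-\eta)$ whenever both blocks are typical. By the second matching condition, no such $j$ exists.

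In the general case, such a $j$ gives matched pairs $(\bx_j,\by_{j'})$ and $(\bx_{j''},\by_j)$ with $j',j''\ne j$. Condition on $(\bx_j,\by_j)$. If $j'\ne j''$, then $\by_{j'}$ and $\bx_{j''}$ are independent, and \eqref{eq:tail} bounds the probability by $e^{-2\ell(I_0-\eta)}$. If $j'=j''$, the second matching condition forces
\[
P(\bx_{j'},\by_{j'})\le e^{\ell(r+\eta)}P(\bx_{j'})P(\by_{j'}).
\]
Changing to the product measure and using \eqref{eq:tail} then bounds the probability by $e^{\ell(r+\eta)}e^{-2\ell(I_0-\eta)}$. The union bound gives
\[
\big(m^3+m^2e^{\ell(r+\eta)}\big)e^{-2\ell(I_0-\eta)}\le2e^{\ell(3r+3\eta-2I_0)}\to0,
\]
which proves the claim.

Fix codebooks and partitions for which the three events above (at most $b$ bad positions, at most $d$ bad ranks per group and user, and no false pairs that meet) hold together with probability tending to one. We show that on these events the users agree.

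\textit{Decoding:} For each $i\in\mathcal I$, User~$l$ finds the unique member of its set that is jointly typical with $\bv(i)$, and hence its position $p_l(i)$. The maps $p_1$ and $p_2$ are injective. Let $\Omega_l=p_l(\mathcal I)$.

For each broadcast group of User~1, User~2 estimates $\tau(u_k)$ by $p_2(i)$ if rank $u_k$ carries the index $i$, and by $0$ if it is blank. The estimate is correct unless the rank is bad, so the checks recover $\tau$ on the whole group. User~2 thus learns the positions of all blank ranks of User~1. These positions form the complement of $\Omega_1$. In the same way, User~1 learns $\Omega_2$.

If the pair with index $i$ is true, then $p_1(i)\in\Omega_2$. Conversely, suppose that it is false and that $p_1(i)=p_2(i')=j$. Then $i'\ne i$, so $p_1(i')\ne j$ and the pair with index $i'$ is false too. Two false pairs would then meet at $j$. Hence a pair is true if and only if $p_1(i)\in\Omega_2$ and, by symmetry, if and only if $p_2(i)\in\Omega_1$. Both users therefore obtain
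\[
S=\{(i,p_1(i)):\ i\in\mathcal I,\ p_1(i)=p_2(i)\}.
\]

\textit{Analysis of key leakage:} The accepted pairs and their indices are functions of $\mathcal M$. Given $\mathcal M$, the variable $S$ determines the position of every accepted member of $\mathcal M$, so \eqref{eq:minent} holds. Given $\mathcal M$, the messages vary only through the checks and take at most $e^{n(2\eta+o(1))}$ values. By Lemma~\ref{lem:pa}, for $\eta<r/2$,
\[
\big(H(X)-r+2\eta,\ H(Y)-r+2\eta,\ I(X,Y;V)-r+\eta,\ r-2\eta\big)\in\mathcal R.
\]
Letting $\eta\to0$ and $r\to R_k$ completes the proof.

\section{Proof of Theorem \ref{th:gauss}}\label{app:gauss}
Write $\bX=X^n$ and $\bY=Y^n$. We use two known inequalities.

The first is the conditional strong entropy power inequality \cite[Theorem 2]{courtade}, applied to $\bY=\rho\bX+\mathbf Z$ with independent Gaussian noise $\mathbf Z$. If $Q-\bX-\bY$ and $\bX-(\bY,Q)-V$ are Markov chains, then
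\begin{equation}\label{eq:epi}
e^{-\frac2n(I(\bY;Q)+I(\bX;V|Q))}\ge\rho^2e^{-\frac2n(I(\bX;Q)+I(\bY;V|Q))}+1-\rho^2.
\end{equation}
The second is the formula for the relaxed Wyner common information \cite[Theorem 3 and Lemmas 1, 2]{sg}. If $I(\bX;\bY|V)\le n\gamma$ and $\alpha=\sqrt{1-e^{-2\gamma}}$, then
\begin{equation}\label{eq:sg}
\frac1nI(\bX,\bY;V)\ge\frac12\log\frac{(1+\rho)(1-\alpha)}{(1-\rho)(1+\alpha)}.
\end{equation}

Consider codes for an achievable tuple. Pass to a subsequence along which $H(K_2)/n\to k\ge R_k$ and $H(W_c)/n\to R\le R_c$. Fano's inequality and secrecy give $H(K_2|K_1)=o(n)$ and $H(K_2|W_1,W_2)=nk+o(n)$.

\textit{Bounds on pairs of links:} Let $t\in\{2,c\}$, and use \eqref{eq:epi} with $Q=W_1$ and $V=(W_t,K_2)$, which is a function of $(\bY,W_1)$. Since $K_1$ is a function of $(\bX,W_t)$,
\begin{align*}
I(\bX;V|Q)&\ge H(K_2|W_1,W_t)-H(K_2|K_1)\ge nk-o(n),\\
I(\bX;Q)+I(\bY;V|Q)&=H(W_1,W_t,K_2)\le n(R_1+R_t+k)+o(n).
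\end{align*}
Hence $e^{-2k}\ge\rho^2e^{-2(R_1+R_t+k)}+1-\rho^2$, that is, $k\le f(R_1+R_t)$. By symmetry, $k\le f(R_2+R_c)$.

Similarly, \eqref{eq:epi} with $n=1$, $Q=U_1$, and $V=U_2$ bounds the key rate in \eqref{eq:ksc} by $f(I(X;U_1|Y)+I(Y;U_2|X))\le\Cf$. As $\Cf$ is concave in the link rates, taking the convex hull adds nothing.

\textit{Bound on the broadcast link:} Let $V=(W_c,K_2)$. Since $V$ is a function of $(\bX,\bY)$,
\begin{equation}\label{eq:id1}
nI_0-I(\bX;\bY|V)=H(V)-H(V|\bX)-H(V|\bY).
\end{equation}
Here $H(V)=n(R+k)+o(n)$, and each conditional entropy is at most $nR+o(n)$. In the limit, \eqref{eq:sg} therefore applies with $\gamma=I_0+R-k$ and gives
\[
z:=\frac{1+\rho}{1-\rho}\,e^{-2(R+k)}\le\frac{1+\alpha}{1-\alpha}.
\]
If $z\ge1$, it follows that
\[
(1-\rho)^2ze^{4k}=e^{-2\gamma}=1-\alpha^2\le\frac{4z}{(1+z)^2},
\]
so $(1-\rho)e^{2k}(1+z)\le2$. If $z<1$, the last inequality follows from $k\le I_0$. It is equivalent to $k\le g(R)$. As $g$ is increasing, $C\le\Co$.

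\textit{Comparison of the bounds:} If $R_c\ge\min\{R_1,R_2\}$, then $\Cf$ equals the smallest of the three values of $f$ in $\Co$. Hence $\Cf=C=\Co$.

Now let $R_c<R_0:=\min\{R_1,R_2\}$. Put $\kappa=\rho^2/(1-\rho^2)$, $u=1-e^{-2R_c}$, and $\Lambda=\lambda^2/(2\lambda-1)\ge1$. Then
\[
\Cf=\tfrac12\log\big(1+\kappa u(2-u)\big),\qquad
\Co\le\min\{g(R_c),I_0\}=\tfrac12\log\big(1+\kappa\min\{\lambda u,1\}\big).
\]
Considering $u\le1/\lambda$ and $u\ge1/\lambda$ separately shows that $\min\{\lambda u,1\}\le\Lambda u(2-u)$. Since $\log(1+\Lambda x)\le\Lambda\log(1+x)$, we obtain \eqref{eq:ratio}. For $\rho\ge1/2$ we have $\lambda\le9$, so $\Co\le\frac{81}{17}C$.

For $\rho<1/2$, apply \eqref{eq:inner} to the signs of $X$ and $Y$. Their correlation is $\frac2\pi\arcsin\rho$, so their mutual information is at least $2\rho^2/\pi^2$ by Pinsker's inequality. Thus
\[
C\ge\min\{R_c,T\},\qquad T=\frac{2\rho^2}{\pi^2}\min\Big\{1,\frac{R_0}{\log2}\Big\}.
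\]
If $C\ge R_c$, then $\Co\le g(R_c)\le\frac{1+\rho}{1-\rho}R_c\le3C$. Otherwise $C\ge T$, and
\[
f(R_0)\le\frac\kappa2\min\{1,2R_0\}\le\frac{2\pi^2\log2}{3}\,T\le5C.
\]
By concavity, $\Co\le f(R_0+R_c)\le f(R_0)+f(R_c)\le5C+\Cf\le6C$.

\section{Proof of Theorem \ref{th:weak}}\label{app:weak}
We write $\|\cdot\|$ for the $L^2$ norm of a random variable or vector. Three tools are needed.

First, if $\mathbf G$ is a standard Gaussian vector, the maximum entropy bound gives, for any $Q$,
\begin{equation}\label{eq:rd}
I(\mathbf G;Q)\ge-\frac12\sum_i\log\big(1-\|\E[G_i|Q]\|^2\big)\ge\frac12\|\E[\mathbf G|Q]\|^2.
\end{equation}

Second, Mehler's formula weights the Hermite components of degree $d$ by $\rho^d$. For square-integrable $u=u(\bX)$ and $w=w(\bY)$, it gives
\begin{equation}\label{eq:mehler}
|\mathrm{Cov}(u,w)|\le\rho\|u\|\|w\|,\qquad
\Big|\mathrm{Cov}(u,w)-\rho\sum_j\E[uX_j]\,\E[wY_j]\Big|\le\rho^2\|u\|\|w\|.
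\end{equation}
By conditioning on $\bX$, this also holds whenever $u-\bX-\bY$ is a Markov chain.

The third tool is the following lemma. The test function in its second part is the one used by Catoni \cite{catoni} for mean estimation.

\begin{lemma}\label{lem:test}
Let $J=I(A;B|Q)$. Let $\tilde\E$ denote expectation when $(A,Q)$ and $(B,Q)$ keep their distributions but $A$ and $B$ are conditionally independent given $Q$. For any $h=h(A,B,Q)$ for which the moments below are finite,
\begin{equation}\label{eq:hell}
(\E h-\tilde\E h)^2\le2J\,(\E h^2+\tilde\E h^2).
\end{equation}
If moreover $\tilde\E h=0$, then
\begin{equation}\label{eq:dv}
J\ge\rho\,\E h-\frac{\rho^2}{2}\tilde\E h^2-\frac{\rho^3}{6}\E|h|^3.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $p$ and $\tilde p$ be the two densities, so that $J=D(p\|\tilde p)\ge\int(\sqrt p-\sqrt{\tilde p})^2$. Factoring $p-\tilde p$ as a difference of squares and applying the Cauchy--Schwarz inequality gives \eqref{eq:hell}. For \eqref{eq:dv}, use the variational bound $J\ge\E\psi-\tilde\E[e^\psi-1]$ with $\psi=\log(1+\rho h+\rho^2h^2/2)$. The derivative of $x-\log(1+x+x^2/2)$ is nonnegative everywhere and at most $x^2/2$ for $x\ge0$. Hence $\psi\ge\rho h-\rho^3|h|^3/6$.
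\end{IEEEproof}

\subsection{Converse}
Consider codes for an achievable tuple, with $n$ large. Put $\delta=\rho^2+R_c$. Below, $c$ denotes absolute constants, and $\av$ denotes the average over $i\in[1:n]$. Let $V=(W_c,K_2)$, which is a function of $(W_1,\bY)$.

\textit{A bound on the key:} Adding \eqref{eq:id1} to the identity
\[
I(W_1;W_2|V)-I(W_1;W_2)=H(V|W_1)+H(V|W_2)-H(V)-H(V|W_1,W_2),
\]
and dropping $I(W_1;W_2)\ge0$, we get
\begin{align}
nI_0-I(\bX;\bY|V)+I(W_1;W_2|V)&\ge I(V;\bX|W_1)+I(V;\bY|W_2)-H(K_2|W_1,W_2)\nonumber\\
&\overset{(a)}{\ge}H(K_2|W_1,W_2)-H(K_2|K_1)\nonumber\\
&\overset{(b)}{\ge}nR_k-o(n).\label{eq:key}
\end{align}
Step $(a)$ uses the two bounds
\begin{align*}
I(V;\bX|W_1)&\ge I(K_2;\bX|W_1,W_c)\ge H(K_2|W_1,W_2)-H(K_2|K_1),\\
I(V;\bY|W_2)&\ge H(K_2|W_2,W_c)\ge H(K_2|W_1,W_2).
\end{align*}
Step $(b)$ uses secrecy and Fano's inequality.

\textit{Stabilizing the first description:} If $W_1$ is a bin index, a little side information can change the estimate of $\bX$ greatly. We remove this effect by adding a few noisy observations, in the spirit of \cite{montanari}. Let $\bY,\bY^{(1)},\bY^{(2)},\dots$ be conditionally i.i.d.\ given $\bX$. Put $U^{(j)}=(W_1,\bY^{(1)},\dots,\bY^{(j)})$ and $L=\lceil\sqrt\delta/\rho^2\rceil$.

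The numbers $e_j=\|\E[\bX|U^{(j)}]\|^2$ are nondecreasing and lie in $[0,n]$. Hence $e_{j+1}-e_j\le n/L$ for some $0\le j<L$. For this $j$, let
\[
U=U^{(j)},\qquad\mu=\E[\bX|U],\qquad\xi=\bX-\mu.
\]
Since $(\bX,U,\bY)$ is distributed as $(\bX,U^{(j+1)})$, we have
\begin{equation}\label{eq:pin}
\|\E[\xi|U,\bY]\|^2=e_{j+1}-e_j\le n/L.
\end{equation}
We also have $I(\bX;U)\le H(W_1)+jnI_0\le n(R_1+c\sqrt\delta)$.

The Markov chain $U-\bX-(\bY,V)$ gives
\[
I(\bX;\bY|V)=I(U;W_2|V)+T_1+T_2,\qquad T_1=I(\bX;\bY|U,V),\quad T_2=I(U;\bY|W_2,V).
\]
As $U$ contains $W_1$, \eqref{eq:key} implies
\begin{equation}\label{eq:split}
nR_k\le nI_0-T_1-T_2+o(n).
\end{equation}

\textit{The uplink constraints:} Rotate $\bX$ and $\bY$ by the same orthogonal matrix, which preserves their joint distribution, so that $\E[\mu\mu^T]=\mathrm{diag}(a_1,\dots,a_n)$. Then $\E[\mu_iX_j]=a_i\mathbf 1\{i=j\}$ and $\E\xi_i^2=\E[\xi_iX_i]=1-a_i$. In the new coordinates, define
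\[
O_i=(W_2,Y^{i-1}),\qquad\zeta_i=Y_i-\E[Y_i|O_i],\qquad b_i=1-\E\zeta_i^2.
\]
By \eqref{eq:rd},
\[
-\frac12\sum_i\log(1-a_i)\le I(\bX;U),\qquad
-\frac12\sum_i\log(1-b_i)\le\sum_iI(Y_i;O_i)=H(W_2).
\]
The function $F$ is concave and nonnegative on the quadrant, hence nondecreasing. It also satisfies $F(r_1,r_2)\le2r_1$, so $F(R_1+t,R_2)\le(1+t/R_1)F(R_1,R_2)\le F(R_1,R_2)+2t$ for $t\ge0$. Jensen's inequality now gives
\begin{equation}\label{eq:ab}
\av a_ib_i\le F(R_1,R_2)+c\sqrt\delta.
\end{equation}

\textit{The broadcast carries little information:} Both $H(V|\bX)$ and $H(V|\bY)$ are at most $nR_c+o(n)$. Hence
\begin{equation}\label{eq:small1}
I(\bY;U,V)\le I(\bY;\bX,V)\le cn\delta,\qquad I(U;\bY,V)\le I(\bX;\bY,V)\le cn\delta.
\end{equation}
Draw $\bX'$ from $P_{\bX|U}$, independently of everything else given $U$. It is standard Gaussian, and $\E[\bX'|\bY,V]=\E[\mu|\bY,V]$. So \eqref{eq:rd}, \eqref{eq:small1}, and data processing give
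\begin{equation}\label{eq:small2}
\|\E[\mu|\bY,V]\|^2\le cn\delta.
\end{equation}
Let $J_i=I(V;Y_i|O_i)$. Since $(W_c,K_1)$ is a function of $(\bX,W_2)$,
\begin{equation}\label{eq:small3}
\sum_iJ_i=I(V;\bY|W_2)\le I(\bX;\bY|W_2)+H(K_2|K_1)\le cn\rho^2.
\end{equation}

Every test function below is a product of factors built from standard Gaussian variables by taking conditional expectations, differences, and squares. By the inequalities of Jensen and H\"older, its moments of any fixed order are bounded by absolute constants, under both $\E$ and $\tilde\E$.

\textit{Lower bound on $T_1$:} Write $T_1=\sum_iI(\bX;Y_i|Q_i)$ with $Q_i=(U,V,Y^{i-1})$. We apply \eqref{eq:dv} to each term with $h_i=\xi_i(Y_i-\E[Y_i|Q_i])$, for which $\tilde\E h_i=0$. The noise $Y_i-\rho X_i$ is independent of $(\bX,U)$, so
\[
\E h_i\ge\rho(1-a_i)-\|\E[\xi_i|Q_i]\|\,\|\E[Y_i|Q_i]\|.
\]
Since $Q_i$ is a function of $(U,\bY)$, \eqref{eq:pin} gives $\av\|\E[\xi_i|Q_i]\|^2\le1/L$. By \eqref{eq:small1}, $\av I(Y_i;Q_i)=I(\bY;U,V)/n\le c\delta$. Hence $\av\|\E[Y_i|Q_i]\|^2\le c\delta$ by \eqref{eq:rd}. As $\sqrt{\delta/L}\le\rho\delta^{1/4}$, we obtain
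\[
\av\E h_i\ge\rho\av(1-a_i)-c\rho\delta^{1/4}.
\]
Next, \eqref{eq:hell} for the pair $(Q_i,Y_i)$, without conditioning, gives
\[
\tilde\E h_i^2\le\E\big[\E[\xi_i^2|Q_i]\,Y_i^2\big]\le1-a_i+c\sqrt{I(Y_i;Q_i)}.
\]
Substituting in \eqref{eq:dv} and using $\rho\le\sqrt\delta\le c\delta^{1/4}$, we get
\begin{equation}\label{eq:T1}
T_1/n\ge\frac{\rho^2}{2}\av(1-a_i)-c\rho^2\delta^{1/4}.
\end{equation}

\textit{Lower bound on $T_2$:} Write $T_2=\sum_iI(U;Y_i|O_i,V)$. We apply \eqref{eq:dv} to each term with $h_i=\mu_i(\zeta_i-\E[\zeta_i|O_i,V])$, for which again $\tilde\E h_i=0$. With $\gamma_i=\E[\mu_i|O_i,V]$,
\[
\E h_i=\E[\mu_i\zeta_i]-\E[\gamma_i\zeta_i].
\]
The variable $\zeta_i$ is a function of $\bY$ with mean zero and $\E[\zeta_iY_i]=1-b_i$. By \eqref{eq:mehler} and the choice of coordinates,
\[
\E[\mu_i\zeta_i]\ge\rho a_i(1-b_i)-\rho^2.
\]
For the second term, use \eqref{eq:hell} with $(A,B,Q)=(V,Y_i,O_i)$. Under conditional independence, $\gamma_i\zeta_i$ has mean zero. Under either distribution, its second moment is at most $\|\gamma_i\|\,\|\gamma_i\zeta_i^2\|\le c\|\gamma_i\|$. Thus $|\E[\gamma_i\zeta_i]|\le c\sqrt{J_i\|\gamma_i\|}$. By \eqref{eq:small2}, $\av\|\gamma_i\|^2\le c\delta$. Together with \eqref{eq:small3} and the Cauchy--Schwarz inequality, this gives
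\[
\av\E h_i\ge\rho\av a_i(1-b_i)-c\rho\delta^{1/4}.
\]
The second moment needed in \eqref{eq:dv} satisfies
\begin{align*}
\tilde\E h_i^2&\le\E\big[\E[\mu_i^2|O_i,V]\,\zeta_i^2\big]\\
&\overset{(a)}{\le}\E\big[\mu_i^2\,\E[\zeta_i^2|O_i]\big]+c\sqrt{J_i}\\
&\overset{(b)}{\le}a_i(1-b_i)+c\rho+c\sqrt{J_i},
\end{align*}
where $(a)$ is \eqref{eq:hell} with $(A,B,Q)=(V,Y_i,O_i)$, and $(b)$ is the first bound in \eqref{eq:mehler}. Hence
\begin{equation}\label{eq:T2}
T_2/n\ge\frac{\rho^2}{2}\av a_i(1-b_i)-c\rho^2\delta^{1/4}.
\end{equation}

Finally, $I_0\le\rho^2/2+c\rho^4$. Substituting \eqref{eq:T1} and \eqref{eq:T2} in \eqref{eq:split} gives $R_k\le\frac{\rho^2}{2}\av a_ib_i+c\rho^2\delta^{1/4}$, and \eqref{eq:ab} yields \eqref{eq:weak}. Together with $C\le g(R_c)\le\frac{1+\rho}{1-\rho}R_c$, this proves the upper bound in \eqref{eq:first}.

\subsection{Achievability}
For a finite quantizer of a standard Gaussian vector $\mathbf G$ in $\mathbb R^\nu$, let $M(\mathbf G)$ be the centroid of the cell that contains $\mathbf G$. Put $\Sigma=\E[MM^T]=\E[M\mathbf G^T]$.

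Fix $r_1,r_2\ge0$ and $\epsilon>0$. By the Gaussian rate-distortion theorem, for large $\nu$ there are two quantizers with at most $e^{\nu r_l}$ cells and $\tr\Sigma_l\ge\nu(1-e^{-2r_l}-\epsilon)$, $l=1,2$. If one of them is rotated uniformly at random, the mean of $\tr(\Sigma_1\Sigma_2)$ is $\tr\Sigma_1\tr\Sigma_2/\nu$. So some rotation gives $\tr(\Sigma_1\Sigma_2)\ge\nu(\varphi(r_1,r_2)-2\epsilon)$.

The value $F(R_1,R_2)$ is a supremum of finite convex combinations of values of $\varphi$, and the trace is additive when quantizers are placed side by side. Hence, for some $\nu$, there are quantizers with at most $e^{\nu R_1}$ and $e^{\nu R_2}$ cells such that
\[
t:=\tr(\Sigma_1\Sigma_2)\ge\nu\big(F(R_1,R_2)-3\epsilon\big).
\]
These quantizers do not depend on $\rho$. Let $A=M_1(X^\nu)$ and $B=M_2(Y^\nu)$, and apply \eqref{eq:dv} without conditioning to the bounded function $h=A^TB$. We have $\tilde\E h=0$ and $\tilde\E h^2=t$, and \eqref{eq:mehler} gives $\E h\ge\rho t-\nu\rho^2$. Thus $I(A;B)\ge\rho^2t/2-O(\rho^3)$. By \eqref{eq:inner},
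\[
C\ge\min\Big\{R_c,\ \frac{\rho^2}{2}\big(F(R_1,R_2)-3\epsilon\big)-O(\rho^3)\Big\}.
\]
Since $F(R_1,R_2)>0$ and $\epsilon$ is arbitrary, the lower bound in \eqref{eq:first} follows.

\end{document}
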